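# Sharp limits on stepsize growth for safeguarding the Barzilai-Borwein method

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive Gradient Descent (AdGD) safeguards a stepsize with a growth bound and a curvature bound. Kagawa and Yamashita relaxed the curvature bound by a summable amount, so that the Barzilai-Borwein (BB) stepsize is accepted more often. In this paper, we determine when it can be removed altogether. We study the rule $t_k=\min\{(1+\varepsilon)t_{k-1},t_k^{\rm BB}\}$ on smooth strongly convex functions with condition number $\kappa$. Global convergence first fails at $\varepsilon=\Theta(\sqrt{\log\log\kappa/\log\kappa})$ for the short BB stepsize, and at $\varepsilon=\Theta(1/\kappa)$ for the long one. No fixed $\varepsilon>0$ works for the short stepsize on all such functions, even in dimension six. We also give a parameter-free stepsize interval for convex, locally smooth functions. It permits growth of the critical order and damps the short BB stepsize only finitely many times.

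## 1 Introduction

Gradient descent minimizes a differentiable convex function by the iteration $x^{k+1}=x^k-t_k\nabla f(x^k)$, and its behavior is decided by the stepsizes $t_k$. A fixed stepsize requires a global smoothness constant. A line search avoids this constant but spends additional function evaluations.

The Barzilai-Borwein (BB) method [1] needs neither. It computes a long or a short stepsize from the last two iterates and gradients. It converges on strictly convex quadratics [11], but it can cycle on a strongly convex function of one variable [2]. The established remedies are a nonmonotone line search [12] and a sufficiently small bound on $\|x^{k+1}-x^k\|$ [2].

Adaptive Gradient Descent (AdGD) [7, 8] offers another remedy; see also [5]. It imposes a *growth bound* on $t_k/t_{k-1}$ and a *curvature bound* computed from a local Lipschitz estimate. AdaBB [15] and the safeguard of Ou and Themelis [10] use bounds of both kinds to make BB stepsizes globally convergent. Kagawa and Yamashita [4] enlarge the curvature bound by means of a summable sequence. In their experiments larger sequences work better, and the best variant meets the curvature bound in at most about 2% of its iterations.

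This raises the question of whether the curvature bound is needed. The growth bound cannot be dropped [8, Theorem 1]. However, the cycle in [2] multiplies the stepsize by $(3+\sqrt5)/2$ in one iteration, which the growth bound of AdGD already forbids. We therefore study the rule
$$t_k=\min\{(1+\varepsilon)t_{k-1},\ t_k^{\rm BB}\}.\tag{1}$$
The closest earlier rule has a summable sequence in place of $\varepsilon$; see [14, Remark 4] and [6, Section 2]. Summability bounds the total growth over the whole run, whereas (1) lets the stepsize rise and fall indefinitely.

The purpose of this paper is to find how large $\varepsilon$ may be. For condition number $\kappa$, we prove that the critical value is
$$\Theta\Big(\sqrt{\tfrac{\log\log\kappa}{\log\kappa}}\Big)\ \text{ for the short BB stepsize},\qquad \Theta\Big(\frac1\kappa\Big)\ \text{ for the long BB stepsize}.$$
Thus the short stepsize may safely grow by a factor $\kappa$ within $O((\log\kappa)^{3/2})$ iterations, while the long one requires order $\kappa\log\kappa$ iterations.

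Section 2 recalls AdGD and defines the critical values. Section 3 gives two convergent intervals for the short stepsize. Section 4 constructs cycles with very slow growth. Section 5 treats the long stepsize and states the main theorem, and Section 6 concludes.

## 2 Adaptive Gradient Descent and the BB Stepsizes

Let $f:\mathbb R^d\to\mathbb R$ be convex with a locally Lipschitz gradient and a minimizer $x^*$. We write
$$g_k=\nabla f(x^k),\quad s_k=x^k-x^{k-1},\quad y_k=g_k-g_{k-1},$$
$$\theta_k=\frac{t_k}{t_{k-1}},\quad r_k=\|s_{k+1}\|=t_k\|g_k\|,\quad P_k=f(x^k)-f(x^*).$$
We assume $g_k\ne0$, since otherwise the method has found a solution. Convexity gives
$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-2t_kP_k+r_k^2.\tag{2}$$

With $L_k=\|y_k\|/\|s_k\|$, the BB stepsizes are
$$t_k^{\rm short}=\frac{\langle s_k,y_k\rangle}{\|y_k\|^2}\ \le\ \frac1{L_k}\ \le\ t_k^{\rm long}=\frac{\|s_k\|^2}{\langle s_k,y_k\rangle}.$$
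They are positive by Lemma 8 in the appendix, and we set them to $+\infty$ when $y_k=0$.

> **Extended AdGD interval [4].** Given $\delta\in(0,1)$ and $\gamma_k\ge0$, choose $t_k\in[l_k,u_k]$, where
> $$l_k=\min\Big\{\sqrt{1+\theta_{k-1}}\,t_{k-1},\frac{\delta}{\sqrt2L_k}\Big\},\quad u_k=\min\Big\{\sqrt{1+\theta_{k-1}}\,t_{k-1},\frac1{L_k}\sqrt{\frac12+\frac{\gamma_k}{2\|s_k\|^2}}\Big\}.\tag{3}$$

If $\sum\gamma_k<\infty$, the iterates are bounded and their accumulation points are solutions [4]. The method of [4] projects $t_k^{\rm short}$ onto this interval.

Let $\mathcal F_\kappa$ be the class of $\mu$-strongly convex, $L$-smooth functions with $L/\mu=\kappa$, in any finite dimension. These classes increase with $\kappa$. We call $\varepsilon>0$ *unsafe* if (1) fails to converge to $x^*$ for some $f\in\mathcal F_\kappa$, some $x^0$ and some $t_0>0$. The *critical values* $\varepsilon_{\rm short}(\kappa)$ and $\varepsilon_{\rm long}(\kappa)$ are the infima of the unsafe $\varepsilon$ for the two stepsizes.

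On $\mathcal F_\kappa$, both BB stepsizes lie in $[1/L,1/\mu]$. Hence the stepsizes of (1) enter this range after finitely many iterations and stay there. In convergence proofs for (1), we may therefore assume $t_0\in[1/L,1/\mu]$.

For $K\ge1$, define $N(K)\ge2$ by
$$N(K)^{N(K)}=4K.$$
Then $N(K)\sim\ln K/\ln\ln K$ as $K\to\infty$.

The following lemma expresses both BB rules through consecutive steps. Related identities appear in [15, Lemma 3.3].

**Lemma 1.** *Write $s=s_k$, $s^+=s_{k+1}$ and $\theta=\theta_k$.*

*(i) We have $t_k\le t_k^{\rm short}$ if and only if*
$$\|s^+-(\theta-\tfrac12)s\|\le\tfrac12\|s\|,\tag{4}$$
*or, equivalently,*
$$\|s^+\|^2\le(2\theta-1)\langle s^+,s\rangle+\theta(1-\theta)\|s\|^2.\tag{5}$$
*If $y_k\ne0$, equality holds exactly when $t_k=t_k^{\rm short}$. Moreover, (4) implies $r_k\le\max\{\theta,1-\theta\}r_{k-1}$ and $\langle s^+,s\rangle/\|s\|^2\in[\theta-1,\theta]$.*

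*(ii) We have $t_k=t_k^{\rm long}$ if and only if $\theta=1+\langle s^+,s\rangle/\|s\|^2$.*

*Proof.* The update gives $s^+=\theta s-t_ky_k$. Hence
$$\|s^+-(\theta-\tfrac12)s\|^2-\tfrac14\|s\|^2=t_k\big(t_k\|y_k\|^2-\langle s,y_k\rangle\big),$$
which proves the equivalences in (i). The two consequences follow from the triangle and Cauchy-Schwarz inequalities. Taking the inner product of $s^+=\theta s-t_ky_k$ with $s$ proves (ii). ∎

## 3 Stepsize Intervals That Reach the Short BB Stepsize

### 3.1 A Fixed Growth Factor

Let $f\in\mathcal F_\kappa$, $N=N(\kappa)$ and $t_0\in[1/L,1/\mu]$. Throughout this subsection, the stepsizes are chosen as follows.

> **Interval with a fixed growth factor.**
> $$t_k\in\Big[\frac1L,\ \min\{(1+\varepsilon)t_{k-1},t_k^{\rm short}\}\Big],\qquad 0<\varepsilon\le\frac{10^{-4}}{\sqrt N}.\tag{6}$$

Rule (1) takes the right endpoint. By Lemma 1, each index $k\ge1$ has exactly one of three types:

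- $\mathsf C$ (contraction): $r_k\le0.99\,r_{k-1}$.
- $\mathsf F$ (forward): $r_k>0.99\,r_{k-1}$ and $\theta_k>0.99$.
- $\mathsf R$ (reflection): $r_k>0.99\,r_{k-1}$ and $\theta_k<0.01$.

In every case $r_k\le(1+\varepsilon)r_{k-1}$. We first describe the last two types, using the directions $d_k=-g_k/\|g_k\|$.

**Lemma 2.** *At an index of type $\mathsf F$,*
$$\langle d_k,d_{k-1}\rangle\ge0.989,\qquad0.989\|g_{k-1}\|\le\|g_k\|\le\|g_{k-1}\|.$$
*At an index of type $\mathsf R$,*
$$\langle d_k,d_{k-1}\rangle\le-0.989,\qquad\|g_k\|\ge99\|g_{k-1}\|,\qquad r_k\le(1-\theta_k)r_{k-1}.$$

*Proof.* Put $q=r_k/r_{k-1}>0.99$, $c=\langle d_k,d_{k-1}\rangle$ and $\theta=\theta_k$. The statements about norms follow from $\|g_k\|/\|g_{k-1}\|=q/\theta$ and $q\le\max\{\theta,1-\theta\}$.

Inequality (5) reads $q^2\le(2\theta-1)qc+\theta(1-\theta)$. If $\theta>1$, it gives $c\ge q/(1+2\varepsilon)\ge0.989$. If $\theta\le1$, put $\eta=\min\{\theta,1-\theta\}<0.01$. Then $\theta(1-\theta)\le2\eta q^2$, so $(1-2\eta)q\le(2\theta-1)c$. This means $c\ge q$ for type $\mathsf F$ and $-c\ge q$ for type $\mathsf R$. ∎

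Next, convexity between iterates three or five steps apart shows that these two types can hardly alternate.

**Lemma 3.** *A string of consecutive indices without type $\mathsf C$ consists of a run of one type followed by at most four further indices.*

*Proof.* We claim that the words $\mathsf{RFF}$, $\mathsf{FRR}$ and $\mathsf{FRFRF}$ never occur. Suppose that one of them occupies the indices $j+1,\dots,i$. We have
$$x^i-x^j=\sum_{l=j}^{i-1}r_ld_l,\qquad 0.96\,r_j\le r_l\le1.001\,r_j.$$
Since $\cos0.15<0.989$, Lemma 2 shows that $d_l$ makes an angle of at most $0.15(i-l)$ with $\pm d_i$. The sign is positive when an even number of the indices $l+1,\dots,i$ have type $\mathsf R$. For the three words, the signs are
$$(-,+,+),\qquad(+,+,-),\qquad(+,+,-,-,+).$$
Thus $\langle d_i,x^i-x^j\rangle/r_j$ is at least $0.96(\cos0.3+\cos0.45)-1.001$ for the first two words. For the third, it is at least $0.96(\cos0.15+\cos0.6+\cos0.75)-2.002$. Both numbers exceed $0.4$.

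On the other hand, $\|g_i\|\ge90\|g_j\|$ by Lemma 2. The monotonicity inequality $\langle g_i-g_j,x^i-x^j\rangle\ge0$ therefore gives
$$\langle d_i,x^i-x^j\rangle\le\|x^i-x^j\|/90<0.06\,r_j.$$
This contradiction proves the claim.

It follows that an initial run of $\mathsf F$ can be continued only by a prefix of $\mathsf{RFR}$. An initial run of $\mathsf R$ can be continued only by a prefix of $\mathsf{FRFR}$. ∎

This structure lets us bound the terms $r_k^2$ in (2).

**Lemma 4.** *For all $0\le i_0\le K$,*
$$\sum_{k=i_0}^Kr_k^2\le1000N\,r_{i_0}^2+\frac32\sum_{k=i_0}^Kt_kP_k.\tag{7}$$

*Proof.* Divide $\{i_0,\dots,K\}$ into blocks by starting a new block at each index of type $\mathsf C$ after $i_0$. It suffices to prove, for each block $\{i,\dots,e\}$, that
$$\sum_{k=i}^er_k^2+981Nr_e^2\le1000Nr_i^2+\frac32\sum_{k=i}^et_kP_k.$$
Indeed, $1000r_{e+1}^2\le981r_e^2$ whenever another block follows, so these inequalities telescope.

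Let $i+1,\dots,m$ be the initial run of the string $i+1,\dots,e$, with $m=i$ if the string is empty. Lemma 3 gives $e-m\le4$, so $r_k^2\le1.001r_m^2$ for $m\le k\le e$. Since $N\ge2$, it remains to prove
$$\sum_{k=i}^{m-1}r_k^2+985Nr_m^2\le1000Nr_i^2+\frac32\sum_{k=i}^{m-1}t_kP_k.\tag{8}$$
This is immediate when $m=i$.

**(Case 1) The run has type $\mathsf R$.** The lengths $r_i,\dots,r_m$ decrease. For $N\le j\le m-i$, we have $\prod_{l=1}^j\theta_{i+l}\ge1/\kappa\ge N^{-j}$. The arithmetic-geometric mean inequality gives $\sum_{l=1}^j\theta_{i+l}\ge j/N$, and Lemma 2 then gives $r_{i+j}\le e^{-j/N}r_i$. Therefore
$$\sum_{k=i}^{m-1}r_k^2\le\Big(N+1+\sum_{j\ge N}e^{-2j/N}\Big)r_i^2\le3Nr_i^2,$$
which proves (8).

**(Case 2) The run has type $\mathsf F$.** The norms $\|g_i\|,\dots,\|g_m\|$ do not increase. For $i\le k<m$, convexity and Lemma 2 give
$$P_k-P_{k+1}\ge t_k\langle g_{k+1},g_k\rangle\ge0.97\,t_k\|g_k\|^2.\tag{9}$$
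In particular, $r_k^2\le1.04\,t_kP_k$.

Let $M=\lceil70\sqrt N\rceil\le71\sqrt N$, so that $(1+\varepsilon)^{2M}\le1.015$. If $m-i\le M$, then $985r_m^2\le985\cdot1.015\,r_i^2\le1000r_i^2$, and (8) follows.

Otherwise, for $m-M\le k<m$ we have $t_k\ge(1+\varepsilon)^{-M}t_m$ and $\|g_k\|\ge\|g_m\|$. Summing (9) from $k$ to $m-1$ gives $t_kP_k\ge0.95(m-k)r_m^2$. Hence
$$\sum_{k=i}^{m-1}t_kP_k\ge0.47M^2r_m^2\ge2300Nr_m^2.$$
Since $1.04+985/2300<3/2$, (8) holds again. ∎

These lemmas give global linear convergence.

**Theorem 1.** *Let $f\in\mathcal F_\kappa$ and $t_0\in[1/L,1/\mu]$, and let the stepsizes satisfy (6). Put $W_k=\|x^k-x^*\|^2+1000Nr_k^2$ and $H=4\kappa+4000N=O(\kappa)$. Then*
$$W_k\le H(1-1/H)^kW_0\qquad(k\ge0).$$

*Proof.* Sum (2) from $i$ to $K$, apply (7), and let $K\to\infty$. This gives $\sum_{k\ge i}t_kP_k\le2W_i$, and then (7) gives $\sum_{k\ge i}r_k^2\le4W_i$.

Strong convexity yields $\|x^k-x^*\|^2\le2\kappa t_kP_k$. Hence $Z_i=\sum_{k\ge i}W_k$ satisfies $Z_i\le HW_i$. It follows that $Z_{i+1}=Z_i-W_i\le(1-1/H)Z_i$. Since $W_k\le Z_k$, the claim follows. ∎

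### 3.2 A Parameter-Free Interval under Local Smoothness

The constant in (6) is small, and the bound depends on $\kappa$. Both drawbacks disappear if the growth factor depends on the run. We keep a floor $\tau_k$ for the stepsize and use $t_k/\tau_k$ in place of $\kappa$.

> **Parameter-free interval.** Take any $x^0$ and $t_0>0$. Set $\tau_0=t_0$, $a_0=1$ and $B_0=2$. For $k\ge1$:
>
> 1. If $t_k^{\rm short}<\tau_{k-1}$, set $t_k=\tau_k=t_k^{\rm short}/2$. We call this a *reset*.
> 2. Otherwise set $\tau_k=\tau_{k-1}$ and choose
> $$t_k\in\big[\tau_k,\ \min\{\rho_kt_{k-1},t_k^{\rm short}\}\big],\qquad\rho_k=\Big(1+\frac{2a_{k-1}-1}{B_{k-1}}\Big)^{3/7}.$$
> 3. Set $B_k=N(t_k/\tau_k)$. Set $a_k=1+a_{k-1}/\theta_k$ if $\langle g_k,g_{k-1}\rangle>0$, and $a_k=1$ otherwise.

The interval is nonempty because $t_{k-1}\ge\tau_{k-1}$ and $\rho_k>1$. We analyze it with an energy of the kind used in [7, 8, 15]. The new ingredient is the varying weight $B_k$, whose decrease pays for reflections.

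**Lemma 5.** *For every $k\ge1$,*
$$B_kr_k^2\le(B_{k-1}-1)r_{k-1}^2+\frac{2a_{k-1}}{\theta_k}\big[\langle s_{k+1},s_k\rangle\big]_+.\tag{10}$$

*Proof.* Write $B=B_{k-1}\ge2$, $a=a_{k-1}\ge1$ and $\theta=\theta_k$.

At a reset, $B_k=2$ and $\theta<1/2$. Moreover $s_{k+1}=(\theta I-\frac12\Pi)s_k$, where $\Pi$ is the orthogonal projection onto the span of $y_k$. Thus $r_k\le r_{k-1}/2$, and (10) holds.

Otherwise, put $p=\langle s_{k+1},s_k\rangle/r_{k-1}^2\in[\theta-1,\theta]$. By (5), it suffices to show
$$B_k\big((2\theta-1)p+\theta(1-\theta)\big)\le B-1+2a[p]_+/\theta.$$
Both sides are affine in $p$ on each side of zero, so three values need checking.

- For $p=\theta$, we need $B_k\theta^2\le B-1+2a$. This is clear if $\theta\le1$, since then $B_k\le B$. If $\theta>1$, we use
$$\frac{d\ln N}{d\ln K}=\frac1{N\ln(eN)}\le\frac13.$$
It gives $B_k\theta^2\le B\theta^{7/3}\le B\rho_k^{7/3}=B-1+2a$.
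- For $p=0$, the left side is at most $B/4\le B-1$.
- For $p=\theta-1<0$, the left side is $B_k(1-\theta)^2$. It suffices to show $B_k\theta\ge1-\Delta$, where $\Delta=B-B_k\ge0$. We may assume $\Delta<1$, so that $B_k/B\ge2/3$. By the definition of $N$,
$$\ln(1/\theta)=B\ln B-B_k\ln B_k\le\Delta\ln(eB).$$
Using $e^z\ge ez$ and $\ln(eB)>3/2$, we obtain
$$B_k\theta\ge\frac{B_k}{eB}\,e^{(1-\Delta)\ln(eB)}\ge\frac{B_k}{B}(1-\Delta)\ln(eB)\ge1-\Delta.\qquad∎$$

**Theorem 2.** *Let $f$ be convex with a locally Lipschitz gradient and a minimizer $x^*$. Put $R^2=\|x^0-x^*\|^2+2r_0^2$, and let $L$ be a Lipschitz constant of $\nabla f$ on the ball of radius $3R$ about $x^*$. For any choice of stepsizes in the parameter-free interval, $x^k$ converges to a minimizer, and*
$$\min_{j\le k}P_j\le\frac{R^2}{2\sum_{j=0}^kt_j},\qquad t_j\ge\min\Big\{t_0,\frac1{2L}\Big\}.$$
*There are at most $\max\{0,\lceil\log_2(t_0L)\rceil\}$ resets.*

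*Proof.* Define
$$V_k=\|x^{k+1}-x^*\|^2+(B_k-1)r_k^2+2a_kt_kP_k.$$
By (2), we have $V_0\le R^2$ and
$$V_k\le\|x^k-x^*\|^2+B_kr_k^2+2(a_k-1)t_kP_k.$$
If $\langle g_k,g_{k-1}\rangle>0$, convexity gives $0<\langle s_{k+1},s_k\rangle\le t_k(P_{k-1}-P_k)$. Also $(a_k-1)t_k=a_{k-1}t_{k-1}$, so (10) yields $V_k\le V_{k-1}$. Otherwise $a_k=1$, and (10) yields $V_k\le V_{k-1}-2a_{k-1}t_{k-1}P_{k-1}$.

Let $J$ consist of $k$ and all $j<k$ with $a_{j+1}=1$. Summing gives $2\sum_{j\in J}a_jt_jP_j\le R^2$. The number $a_jt_j$ is the sum of the stepsizes since $a$ was last set to $1$. Hence $\sum_{j\in J}a_jt_j=\sum_{j\le k}t_j$, which proves the rate.

All iterates lie within distance $R$ of $x^*$, so Lemma 8 gives $t_k^{\rm short}\ge1/L$. This proves the lower bound on $t_j$. It also bounds the number of resets, since a reset requires $\tau_{k-1}>1/L$ and at least halves the floor.

By Lemma 8, we may subtract $t_k\|g_k\|^2/L$ from the right side of (2). Repeating the argument gives $\sum t_k\|g_k\|^2<\infty$. Thus $g_k\to0$, and every accumulation point is a minimizer.

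Finally, $V_k$ converges for each choice of minimizer. For two accumulation points $\bar x$ and $\tilde x$, the difference $\|x^k-\bar x\|^2-\|x^k-\tilde x\|^2$ therefore converges. Its subsequential limits include both $\|\bar x-\tilde x\|^2$ and $-\|\bar x-\tilde x\|^2$, so $\bar x=\tilde x$. ∎

To see the size of the growth factor, freeze $B_k=B$ and suppose that the growth bound stays active with $\langle g_k,g_{k-1}\rangle>0$. The stationary factor solves
$$\rho^{7/3}=1+\frac{\rho+1}{(\rho-1)B}.$$
It is about $1.62$ for $t_k/\tau_k=1$ and about $1.33$ for $t_k/\tau_k=10^6$. In general it is $1+\Theta(B^{-1/2})$, the same order as in (6).

## 4 Cycles of the Short BB Method with Slow Growth

We now show that the order $N^{-1/2}$ cannot be improved. As in [3], we prescribe a cycle and obtain the function by interpolation. In our cycle, the iterates first bounce between ever steeper walls and drift far away. They then return along an almost straight ramp, which is long enough for the stepsize to recover slowly.

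### 4.1 Drifting Zigzags

A *zigzag of order $n$* is a list of unit vectors $p_0,\dots,p_n$ with two properties. First, $\langle p_{k-1},p_k\rangle=-\chi$ for a common $\chi\in[0.9,1)$. Second, the points $w^k=\sum_{i<k}\chi^ip_i$ satisfy
$$\langle p_k,w^j-w^k\rangle\ge n^{-3}\qquad\text{for }0\le k\le n,\quad j\in\{0,\dots,k-1\}\cup\{n+1\}.\tag{11}$$
Its *reach* is $D=\|w^{n+1}\|$.

**Lemma 6.** *(i) For all large $n$, there is a zigzag of order $n$ in $\mathbb R^{3n+2}$ with $D\ge\sqrt n/9$.*

*(ii) For each $\Lambda\ge1$ and all large $n$, there is a zigzag of order $n$ in $\mathbb R^5$ with $D\ge\Lambda/6$.*

*Proof.* We obtain $p_k$ by normalizing vectors $\tilde p_k$ whose inner products $c_l=\langle\tilde p_k,\tilde p_{k+l}\rangle$ do not depend on $k$. Then $\chi=-c_1/c_0$. Define
$$S_J^-=-\sum_{l=1}^J\chi^{-l}c_l,\qquad S_J^+=\sum_{l=0}^J\chi^lc_l.\tag{12}$$
The left side of (11) equals $\chi^kS^-_{k-j}/c_0$ for $j<k$, and $\chi^kS^+_{n-k}/c_0$ for $j=n+1$.

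For (i), take an orthonormal basis $e_0,\dots,e_{3n},e_*$ and set
$$\tilde p_k=(-1)^k\big(\tfrac12e_k+e_{k+1}+\dots+e_{k+2n-1}+\tfrac12e_{k+2n}\big)+\tfrac14e_*.$$
Then
$$c_0=2n-\tfrac7{16},\qquad c_l=(-1)^l(2n-l)+\tfrac1{16}\quad(1\le l\le n).$$
Thus $1-\chi=5/(8c_0)$, and $\chi^n\ge2/3$ for large $n$.

We group consecutive terms of (12) in pairs. For odd $l$,
$$-\chi c_l-c_{l+1}=\tfrac78-(1-\chi)\big(2n-l-\tfrac1{16}\big)\ge\tfrac14.$$
For even $l$, we have $c_l+\chi c_{l+1}\ge c_l+c_{l+1}\ge5/8$. An unpaired last term is at least $1$. Hence $S_J^\pm\ge1/4$, and (11) holds.

Finally, the $e_*$-component of $w^{n+1}$ is at least $n/(6\sqrt{2n})\ge\sqrt n/9$. Part (ii) is proved in Appendix B. ∎

### 4.2 Closing the Cycle

The next lemma converts a large reach into slow growth.

**Lemma 7.** *Let $n$ exceed a suitable absolute constant. Suppose that $\mathbb R^d$ contains a zigzag of order $n$ with reach $D\ge20$. Then there is a smooth strongly convex function on $\mathbb R^{d+1}$, with condition number at most $n^{25n}$, on which the method $t_k=t_k^{\rm short}$ has a nonconstant periodic orbit satisfying*
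$$\theta_k\le\min\big\{1+6/D,\ \sqrt{1+\theta_{k-1}}\big\}\qquad\text{for all }k.$$

*Proof.* All asymptotic estimates are for $n\to\infty$ and are uniform over zigzags. Note that $D\le n+1$.

We construct a closed polygon and assign to each vertex a ratio $\theta$ that gives equality in (4). If the outgoing edge is $\beta$ times as long as the incoming edge and turns by the angle $\omega$, these ratios are
$$\theta^\pm=\tfrac12+\beta\cos\omega\pm\sqrt{\tfrac14-\beta^2\sin^2\omega}.\tag{13}$$

**Step 1: the walls.** Let $\vartheta=n^{-6}$. The equation
$$q^2=(1-2\vartheta)\chi q+\vartheta(1-\vartheta)$$
has a root $q\in(\chi-2\vartheta,\chi)$, as one sees by comparing its sides at the two endpoints. Put $x^k=\sum_{i<k}q^ip_i$ and $X=x^{n+1}$. By (5), the ratio $\vartheta$ gives equality at $x^1,\dots,x^n$.

We have $\|x^k-w^k\|\le2n^{-4}$. Hence $\|X\|=D+o(1)$, and (11) holds for the points $x^k$ with right side $n^{-3}/2$.

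**Step 2: the ramp.** Set
$$\psi=n^{-2},\qquad m=\Big\lceil\frac{n\ln(1/\vartheta)}{\ln(1+4/D)}\Big\rceil,\qquad\lambda\in\Big[1+\frac3D,\ 1+\frac5D\Big].$$
Then $m\psi^2\to0$, and $\lambda^m\ge\vartheta^{-n/2}$ throughout this range. Moreover, $\lambda^m\le\vartheta^{-0.9n}$ at its left endpoint and $\lambda^m\ge\vartheta^{-1.05n}$ at its right endpoint.

Let $(a,b)$ be an orthonormal basis of the plane spanned by $X$ and the additional coordinate direction. Put
$$\nu_j=\cos\psi\;a+(-1)^j\sin\psi\;b.$$
Choose the basis and $\ell>0$, continuously in $\lambda$, so that $\sum_{j=0}^m\ell\lambda^j\nu_j=X$. The points
$$z^0=X,\qquad z^{j+1}=z^j-\ell\lambda^j\nu_j\quad(0\le j\le m)$$
end at $z^{m+1}=0=x^0$ and close the polygon. The ramp has length $(1+o(1))D$, and its last edge has length
$$\ell\lambda^m=(1+o(1))D(\lambda-1)/\lambda\in[2.5,6].$$

Each $\nu_j$ makes an angle of at most $2\psi$ with $X$. So the projection of every $z^j$ onto $\mathbb R^d$ lies on the segment $[0,X]$. Step 1 therefore gives $\langle p_0,z^j\rangle\ge0$ and
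$$\langle p_k,w-x^k\rangle\ge\tfrac12n^{-3}\qquad\text{for }1\le k\le n,\quad w\in\{z^0,\dots,z^m,x^0,\dots,x^{k-1}\}.\tag{14}$$

**Step 3: the stepsizes.** We assign the remaining ratios by (13).

- At $X$, we have $\beta=\ell/q^n=o(\vartheta)$. We take $\theta^+=1+o(\vartheta)$.
- At $z^1,\dots,z^m$, we have $\beta=\lambda$ and $\omega=2\psi$. We take $\rho=\theta^-=\lambda\big(1+(4\lambda-2)\psi^2+O(\psi^4)\big)$. Thus $\psi^2\le\rho/\lambda-1\le4\psi^2$.
- At $x^0$, we have $\beta\in[1/6,0.4]$, and $\cos\omega\le0$ because $\langle p_0,z^m\rangle\ge0$. We take $\theta^+\in[0.1,1]$.

The ratio at $X$ is at most $\sqrt{1+\vartheta}$, and $\rho\le1+6/D\le1.3$. All other ratios are at most $1$. Hence the required growth bounds hold.

The product of all ratios is continuous in $\lambda$ and equals $\Theta(\vartheta^n\lambda^m)$. By Step 2, we can fix $\lambda$ so that this product is exactly $1$. Then $\ell=\Theta(\vartheta^n)$.

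Give $z^0$ the stepsize $\ell$, and use the ratios to define stepsizes around the whole polygon. At each vertex, prescribe the gradient as minus the outgoing edge divided by the stepsize. The gradient at $z^j$ is $h_j\nu_j$ for $j\le m$, and the gradient at $x^k$ is $-H_kp_k$ for $k\le n$, where
$$h_j=(\lambda/\rho)^j\in[\tfrac12,1],\qquad H_k=(q/\vartheta)^kH_0,\qquad H_0=\Theta(1).$$

**Step 4: the function values.** For distinct vertices $v,w$, call $f(w)-f(v)-\langle\nabla f(v),w-v\rangle$ the *gap from $v$ to $w$*. We prescribe values for which every gap is at least $\zeta=\ell\psi^2/16$.

For a suitable point $c$, the ramp has the form
$$z^j=c-\ell\lambda^j\Big(\frac{\cos\psi}{\lambda-1}\,a-(-1)^j\frac{\sin\psi}{\lambda+1}\,b\Big)\qquad(0\le j\le m+1).$$
Put $\phi_j=\langle\nu_j,z^j-c\rangle$. This formula shows that
$$\langle\nu_i,z^j-c\rangle\le\phi_j,\qquad\Delta_j:=\phi_j-\phi_{j+1}\in[\tfrac12\ell\lambda^j,\ \ell\lambda^j].$$
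Set $h_{m+1}=0$ and $\bar h_l=(h_l+h_{l+1})/2$, and prescribe
$$f(z^j)=\sum_{l=j}^m\bar h_l\Delta_l.$$
These values are nonnegative and $O(n)$, and $f(x^0)=0$.

For $i\le m$, $j\le m+1$ and $j\ne i$, the gap from $z^i$ to $z^j$ is at least
$$f(z^j)-f(z^i)-h_i(\phi_j-\phi_i)=\sum_{l=\min\{i,j\}}^{\max\{i,j\}-1}|\bar h_l-h_i|\,\Delta_l\ge\zeta,$$
because $h_l-h_{l+1}\ge\psi^2/4$. For $j\le m$, the gap from $x^0$ to $z^j$ is $f(z^j)+H_0\langle p_0,z^j\rangle\ge\zeta$.

For $1\le k\le n$, prescribe $f(x^k)=H_k/(4n^3)\ge n^3H_{k-1}/5$. Let $w$ be any vertex listed in (14). By (14), the gap from $x^k$ to $w$ is at least $f(x^k)$. In the other direction, $f(w)=O(nH_{k-1})$, the gradient at $w$ has norm $O(H_{k-1})$, and $\|x^k-w\|=O(n)$. So the gap from $w$ to $x^k$ is at least $(n^3/5-O(n))H_{k-1}$. Both gaps exceed $\zeta$, and all pairs are now covered.

**Step 5: the function.** The vertices have norm $O(n)$, the gradients have norm $O(n^{6n})$, and $\zeta=\Theta(n^{-6n-4})$. Lemma 9 provides a smooth strongly convex function with these gradients and condition number $O(n^{24n+10})\le n^{25n}$.

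Gradient descent with the assigned stepsizes runs around the polygon. Strong convexity gives $y_k\ne0$, so every stepsize equals $t_k^{\rm short}$ by Lemma 1. ∎

**Theorem 3.** *(i) For all sufficiently large $\kappa$, the unmodified short BB method has a nonconstant periodic orbit on some $f\in\mathcal F_\kappa$ with*
$$t_k\le\Big(1+\frac{300}{\sqrt{N(\kappa)}}\Big)t_{k-1}\qquad\text{for all }k.$$

*(ii) For every $\varepsilon>0$, it has a nonconstant periodic orbit on some smooth strongly convex function on $\mathbb R^6$ with $t_k\le(1+\varepsilon)t_{k-1}$ for all $k$.*

*Both orbits also satisfy $t_k\le\sqrt{1+\theta_{k-1}}\,t_{k-1}$.*

*Proof.* For (i), let $N=N(\kappa)$ and $n=\lfloor N/26\rfloor$, and combine Lemmas 6(i) and 7. For large $\kappa$, we have $n^{25n}\le N^N/4=\kappa$ and $6/D\le54/\sqrt n\le300/\sqrt N$. For (ii), use Lemma 6(ii) with $\Lambda=\max\{120,36/\varepsilon\}$. ∎

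In particular, the sequence $\gamma_k$ in (3) cannot in general be replaced by a positive constant, however small. Replacing $f(x)$ by $c^2f(x/c)$ scales an orbit by $c$ and preserves its stepsizes. If $\inf_k\gamma_k>0$, we can thus arrange $\|s_k\|^2\le\gamma_k$, which gives $t_k^{\rm short}\le u_k$. For $\delta\le1/\kappa$ we also have $l_k\le t_k^{\rm short}$, so the projected method follows the cycle.

## 5 Critical Growth for the Two BB Stepsizes

The long stepsize tolerates much less growth.

**Theorem 4.** *Consider (1) with $t_k^{\rm BB}=t_k^{\rm long}$.*

*(i) If $0<\varepsilon\le1/(6\kappa)$, it converges R-linearly on every $f\in\mathcal F_\kappa$.*

*(ii) There is an absolute constant $C$ such that, for every sufficiently small $\varepsilon>0$, it has a nonconstant periodic orbit on some $f\in\mathcal F_{C/\varepsilon}$.*

The proof is in Appendix C. Theorems 1, 3 and 4 together give our main result.

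**Theorem 5.** *For all sufficiently large $\kappa$,*
$$\frac{10^{-4}}{\sqrt{N(\kappa)}}\le\varepsilon_{\rm short}(\kappa)\le\frac{300}{\sqrt{N(\kappa)}},\qquad\frac1{6\kappa}\le\varepsilon_{\rm long}(\kappa)\le\frac C\kappa.$$
*Consequently,*
$$\varepsilon_{\rm short}(\kappa)=\Theta\Big(\sqrt{\frac{\log\log\kappa}{\log\kappa}}\Big),\qquad\varepsilon_{\rm long}(\kappa)=\Theta\Big(\frac1\kappa\Big).$$

## 6 Conclusion and Perspective

We determined, up to constant factors, the growth limit at which each BB stepsize loses global convergence when no other safeguard is used. For the short stepsize this limit tends to zero, but very slowly. Growth of the same order is possible without any problem constants and under local smoothness alone, at the cost of finitely many resets.

The constants in Theorem 5 are far apart. The short-step cycles use very large condition numbers and particular initial data, and we do not know whether they can be made attracting. We have not tested the interval of Section 3.2 numerically. The smallest possible dimension in Theorem 3(ii) and the critical growth for the intermediate stepsize $1/L_k$ also remain open.

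## Appendix A. Basic Properties of Smooth Convex Functions

The first lemma is a local form of a standard inequality [9, Theorem 2.1.5].

**Lemma 8.** *Let $f$ be convex and differentiable on $\mathbb R^d$, and let $\nabla f$ be $L$-Lipschitz on a closed ball of radius $3R$. For $x,y$ in the concentric ball of radius $R$,*
$$f(x)-f(y)-\langle\nabla f(y),x-y\rangle\ge\frac1{2L}\|\nabla f(x)-\nabla f(y)\|^2.$$
*Consequently, $\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\|\nabla f(x)-\nabla f(y)\|^2/L$.*

*Proof.* The function $\varphi=f-\langle\nabla f(y),\cdot\rangle$ is minimized at $y$. The point $z=x-\nabla\varphi(x)/L$ lies in the larger ball, since $\|z-x\|\le2R$. The descent lemma gives $\varphi(y)\le\varphi(z)\le\varphi(x)-\|\nabla\varphi(x)\|^2/(2L)$. For the consequence, exchange $x$ and $y$ and add. ∎

We also use the interpolation theorem of [13]. It states that finitely many triples $(x_i,g_i,f_i)$ are points, gradients and values of an $L$-smooth convex function on the whole space if and only if
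$$f_j-f_i-\langle g_i,x_j-x_i\rangle\ge\frac1{2L}\|g_i-g_j\|^2\qquad\text{for all }i,j.$$

**Lemma 9.** *Consider finitely many triples, at least two, with $\|x_i\|\le\Delta$, $\|g_i\|\le G$ and*
$$f_j-f_i-\langle g_i,x_j-x_i\rangle\ge\zeta>0\qquad(i\ne j).$$
*They are interpolated by a function in $\mathcal F_\kappa$ with $\kappa=1+64(G\Delta/\zeta)^2$.*

*Proof.* Adding the two inequalities for one pair gives $\zeta\le2G\Delta$. Let $\mu=\zeta/(4\Delta^2)$, and subtract the values and gradients of $\frac\mu2\|x\|^2$ from the data. The new gaps are at least $\zeta/2$, and the new gradients have norm at most $2G$. They are therefore interpolated by a convex function with smoothness constant $16G^2/\zeta$. Adding back the quadratic completes the proof. ∎

## Appendix B. Proof of Lemma 6(ii)

Fix $\Lambda$ and let $n\to\infty$. Implied constants may depend on $\Lambda$. Put
$$\omega_1=\Lambda/n,\qquad\omega_2=1/n,\qquad\sigma=\omega_1/4,\qquad\Omega=\omega_1^2+\omega_2^2,$$
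$$\tilde p_k=\big((-1)^k(\cos k\omega_1,\sin k\omega_1,\cos k\omega_2,\sin k\omega_2),\ \sigma\big)\in\mathbb R^5.$$
Then $c_l=(-1)^lC_l+\sigma^2$, where $C_l=\cos l\omega_1+\cos l\omega_2$. Also
$$0<1-\chi\le\Omega/4+\sigma^2\le5\Omega/16.$$
Thus $\chi^n=1-O(1/n)$, and the last coordinate gives $D\ge(1-o(1))n\sigma/\sqrt2\ge\Lambda/6$. To obtain (11), it suffices to show that the nonempty sums (12) with $J\le n$ are at least $1/(10n^2)$.

Define
$$E_J=\sum_{i=1}^2\frac{\sin(J\omega_i/2)\,\sin((J+1)\omega_i/2)}{\cos(\omega_i/2)}.$$
The product formula for sines gives $E_{-1}=E_0=0$, $E_J-E_{J-2}=C_{J-1}-C_J$, and $E_J=1-C_J/2+o(1)$ uniformly in $J$.

**Sums with an even number of terms.** Group consecutive terms in pairs. Each pair equals $(1+O(1/n))(C_l-C_{l+1}+\eta_l)$, where
$$\eta_l=\begin{cases}-(1-\chi)C_l-(1+\chi)\sigma^2&\text{in }S_J^-,\\(1-\chi)C_{l+1}+(1+\chi)\sigma^2&\text{in }S_J^+.\end{cases}$$
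Since $C_l-C_{l+1}=O(J/n^2)$ and $\eta_l=O(n^{-2})$, the sum equals
$$E_J+\sum\eta_l+o(J^2/n^2).$$

If $J>\sqrt n$, the term of $E_J$ with $i=2$ is at least $J^2/(5n^2)$, and the other term is at least $-O(n^{-2})$. Also $\sum\eta_l=o(J^2/n^2)$.

If $J\le\sqrt n$, then $E_J=(1+o(1))J(J+1)\Omega/4$. In $S_J^+$, all $\eta_l$ are positive. In $S_J^-$, we have $J\ge2$ and $\eta_l\ge-3\Omega/4$, so $\sum\eta_l\ge-J(J+1)\Omega/8$.

In each case the sum is at least $J^2/(10n^2)$ for large $n$.

**Sums with an odd number of terms.** The last term is $C_J+o(1)$, and the others add up to $E_{J-1}+o(1)$. The total is $1+C_J/2+o(1)$. This exceeds $1/2$, because $C_J\ge-1+\cos1$. ∎

## Appendix C. Proof of Theorem 4

**Part (i).** We may assume that all stepsizes lie in $[1/L,1/\mu]$. Put $V_k=\frac\mu2\|x^k-x^*\|^2+P_k$ and $t=t_{k-1}$. Strong convexity and $t_k\le t_k^{\rm long}$ give
$$P_k-P_{k-1}\le\langle g_k,s_k\rangle-\frac\mu2\|s_k\|^2\le\Big(\frac1{t_k}-\frac1t-\frac\mu2\Big)\|s_k\|^2.$$
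We also have $\langle g_{k-1},x^{k-1}-x^*\rangle\ge V_{k-1}$ and $\|s_k\|^2\le2Lt^2V_{k-1}$. Expanding $\|x^k-x^*\|^2$ therefore yields
$$V_k\le\big(1-\mu t+2Lt\,[1/\theta_k-1]_+\big)V_{k-1}.$$

Let $U_k=t_ke^{2Lt_k}V_k$. If $\theta_k<1$, then
$$\theta_kV_k\le\big(1-\mu t+2L(t-t_k)\big)V_{k-1},$$
so $U_k\le e^{-\mu t}U_{k-1}$. If $\theta_k\ge1$, then $Lt\ge1$ and $3L\varepsilon\le\mu/2$ give
$$U_k\le e^{\varepsilon+2Lt\varepsilon-\mu t}U_{k-1}\le e^{-\mu t/2}U_{k-1}.$$
Hence $U_k\le e^{-k/(2\kappa)}U_0$, which proves (i).

**Part (ii).** We use a one-sided variant of the coordinate chains familiar from lower complexity bounds [9]. Write $\varepsilon=8h^2$ and let $h\to0$.

*The polygon.* Put $T_j=h(1+\varepsilon)^j$. Let $m$ be the first index with $\eta:=\prod_{j=0}^m(1-T_j)\le h$. Then
$$m\sim h^{-1}\ln(1/h),\qquad T_m\sim h,\qquad\eta\sim h.$$
Let $n=\lceil2\log_2(1/h)\rceil$ and $\alpha\in[h,2h]$. With an orthonormal basis $e_0,\dots,e_n$, set
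$$\sigma_0=e_0,\qquad\sigma_k=2^k(e_k-\alpha e_{k-1})\quad(1\le k\le n),$$
$$x^0=\frac\eta{1-\eta}\sum_{k=0}^n\sigma_k,\qquad x^{k+1}=x^k+\sigma_k,\qquad z^0=x^{n+1},\qquad z^{j+1}=(1-T_j)z^j.$$
Then $z^{m+1}=x^0$ and $\|x^0\|=\Theta(1/h)$. Uniformly in $k$,
$$\|\sigma_k\|^2\sim4^k,\qquad\langle\sigma_{k-1},\sigma_k\rangle=-\alpha4^k/2,\qquad\langle x^0,\sigma_k\rangle\sim h4^k.\tag{15}$$
Nonconsecutive $\sigma_k$ are orthogonal.

*The stepsizes.* Assign the ratio $1+\varepsilon$ to $z^1,\dots,z^m$, and the ratio of Lemma 1(ii) to $x^0,\dots,x^{n+1}$. The latter ratio is $1-\Theta(h^2)$ at $x^0$, $1-(2+o(1))\alpha$ at $x^1,\dots,x^n$, and $1-\Theta(h)$ at $x^{n+1}$. The logarithm of the product of all ratios is therefore
$$\Big(8h-\frac{4\alpha}{\ln2}+o(h)\Big)\ln\frac1h.$$
It is positive for $\alpha=h$ and negative for $\alpha=2h$. By continuity, we can fix $\alpha$ so that it vanishes.

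Starting from the stepsize $h$ at $z^0$, the ratios now define consistent stepsizes. These are $T_j$ at $z^j$ for $j\le m$, and numbers $t_k\in[h,T_m]$ at $x^k$.

*The function.* Put $v_k=\sigma_k+t_kx^k$ and $b_k=h4^k/10$ for $0\le k\le n$. We claim that
$$\langle v_k,w-x^k\rangle\ge b_k\qquad\text{for every vertex }w\ne x^k.\tag{16}$$

- If $w=x^j$ with $j>k$, then (15) gives $\langle v_k,w-x^k\rangle\ge(1-O(h))4^k$.
- If $w=x^j$ with $j<k$, then $\langle\sigma_k,w-x^k\rangle=\alpha4^k/2$, while $\langle x^k,x^k-w\rangle\le(1+o(1))4^k/3$. So the left side of (16) is at least $(1/6-o(1))h4^k$.
- If $w=z^j$ and $k\ge1$, then (16) follows from these two cases, since $w\in[x^0,x^{n+1}]$.
- If $w=z^j$ and $k=0$, then $w=(1+c)x^0$ with $c\ge h$. The left side is at least $h^2\|x^0\|^2=\Theta(1)$.

Now define
$$f(x)=\frac12\|x\|^2+\sum_{k=0}^n\frac{\big[b_k-\langle v_k,x-x^k\rangle\big]_+^2}{2t_kb_k}.$$
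By (16), we have $\nabla f(x^k)=-\sigma_k/t_k$ for $k\le n$ and $\nabla f(z^j)=z^j$ for $j\le m$. Thus gradient descent with the assigned stepsizes follows the polygon.

At $x^0,\dots,x^{n+1}$, the stepsize equals the long BB stepsize and does not increase. At $z^1,\dots,z^m$, the long BB stepsize is $1$, and the growth bound is active. The polygon is therefore an orbit of (1).

Finally, $f$ is $1$-strongly convex. Since $\|2^{-k}v_k-e_k\|=O(h+2^{-k})$ and $nh^2\to0$, the matrix with columns $2^{-k}v_k$ has operator norm $O(1)$. Also $4^k/(t_kb_k)\le10/h^2$. Hence $\nabla f$ is Lipschitz with constant $O(h^{-2})=O(1/\varepsilon)$. ∎

## References

[1] J. Barzilai and J. M. Borwein. Two-point step size gradient methods. *IMA J. Numer. Anal.* 8 (1988), 141–148.

[2] O. Burdakov, Y.-H. Dai and N. Huang. Stabilized Barzilai-Borwein method. arXiv:1907.06409, 2019.

[3] B. Goujaud, A. Dieuleveut and A. Taylor. Counter-examples in first-order optimization: a constructive approach. *IEEE Control Syst. Lett.* 7 (2023).

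[4] S. Kagawa and N. Yamashita. Extension of the safeguarding stepsize interval in Adaptive Gradient Descent. arXiv:2607.12478, 2026.

[5] P. Latafat, A. Themelis, L. Stella and P. Patrinos. Adaptive proximal algorithms for convex optimization under local Lipschitz continuity of the gradient. arXiv:2301.04431, 2023.

[6] Y. Li, N. Huang and R. Zhou. Adaptive Barzilai-Borwein proximal gradient method for nonconvex optimization. arXiv:2608.22430, 2026.

[7] Y. Malitsky and K. Mishchenko. Adaptive gradient descent without descent. *ICML*, 2020.

[8] Y. Malitsky and K. Mishchenko. Adaptive proximal gradient method for convex optimization. *NeurIPS*, 2024. arXiv:2308.02261.

[9] Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

[10] H. Ou and A. Themelis. Safeguarding adaptive methods: global convergence of Barzilai-Borwein and other stepsize choices. arXiv:2404.09617, 2024.

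[11] M. Raydan. On the Barzilai and Borwein choice of steplength for the gradient method. *IMA J. Numer. Anal.* 13 (1993), 321–326.

[12] M. Raydan. The Barzilai and Borwein gradient method for the large scale unconstrained minimization problem. *SIAM J. Optim.* 7 (1997), 26–33.

[13] A. B. Taylor, J. M. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* 161 (2017), 307–345.

[14] Z. Ye, S. Ma, J. Yang and D. Zhou. A simple adaptive proximal gradient method for nonconvex optimization. Preprint, 2025.

[15] D. Zhou, S. Ma and J. Yang. AdaBB: Adaptive Barzilai-Borwein method for convex optimization. arXiv:2401.08024, 2024.
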